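# Approximating the Coded Multicast Capacity of Directed Networks in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

With network coding, the multicast capacity of a directed network is the smallest of the maximum flows from the source to the receivers. Solving one flow problem per receiver takes cubic time on a dense network with $n$ nodes. We show that the receivers can share this work. For polynomially bounded integer capacities and any fixed $\varepsilon>0$, a randomized algorithm computes the maximum-flow values to all receivers within a factor $1+\varepsilon$ in $O(n^{2.9})$ time. It approximates the values between all pairs of nodes in $O(n^{3.9})$ time. In $O(n^{2.9})$ time we also solve the joint rate control and coding subgraph problem with convex link costs, up to an additive error. This error is $\varepsilon$ times the largest attainable utility, plus the cost of running every link at an $\varepsilon$ fraction of its capacity. The algorithms are centralized, use fast matrix multiplication, and improve on earlier bounds only for dense networks.

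## I. INTRODUCTION

A coded multicast can run at rate $r$ exactly when each receiver, taken alone, can be sent a flow of value $r$ [1]. Once adequate link rates have been reserved, a random linear code attains this rate without knowing the flows [2]. Lun et al. [3] used this separation to pose minimum-cost multicast as a convex program with one virtual flow per receiver. Xi and Yeh [4] included an elastic source rate and gave node-based algorithms that treat the program as a multicommodity routing problem.

With $k$ receivers and $m$ links, these formulations have $km$ flow variables, although the desired answer consists of only $m$ link rates. This raises the question of whether every virtual session must be solved on every link. The question already arises without costs, when one only asks what rate the source may admit. Almost-linear-time flow algorithms [5] find that rate in $km^{1+o(1)}$ time, which is $n^{3+o(1)}$ on dense networks.

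Faster methods are known under additional assumptions. In undirected graphs, polylogarithmically many flow computations suffice [6]. In directed graphs where *every* node is a receiver, almost-linear time was recently reached, first approximately, for example in [7], and then exactly [8]. The method of [7] handles a general receiver set only when all cuts are large relative to the volume they enclose. Algebraic methods based on network coding [9] are effective when capacities and degrees are small. On sparse graphs, exact single-source computation needs nearly quadratic time under the Strong Exponential Time Hypothesis [10]. For dense directed networks with general capacities and receiver sets, we know of no earlier $O(n^{3-\Omega(1)})$ algorithm, even for approximation within $1+\varepsilon$.

We give such an algorithm for fixed $\varepsilon$ and polynomially bounded integer capacities (Theorem 2). It returns flow values and never constructs the flows. We then use it to solve the problem of [4] with the additive error described in the abstract (Theorem 3). On a dense network with linearly many receivers, both algorithms finish in less time than it takes to write down the routing variables once.

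The method has three parts. First, a single ordering of the nodes gives every session a near-maximum flow that seldom uses links joining distant positions. This adapts the rerouting argument of Bernstein et al. [11]. Second, links of similar length in this ordering form a banded matrix common to all sessions, so their marginal costs can be evaluated together by Matoušek's dominance technique [12]. Matrix multiplication has previously been used to batch approximate matching computations [13]. Third, narrow bands gain little from batching, so we need a solver that visits even the shortest links only about $n^{2/3}$ times. We build one by alternating Newton-type steps inside a box, as in [14], with a subdivision that divides the box radius by about $T$ and the optimality gap by about $T^2$. Its proof uses translation submodularity [15]. The resulting exponent $2/3$ is familiar from blocking-flow methods [16].

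## II. PROBLEM FORMULATION

Let $G=(N,E)$ be a simple directed graph with $n$ nodes and integer capacities $1\le c_e\le n^{O(1)}$. Cycles are allowed. There are $k\le n^2$ *sessions* $(s_j,t_j)$ with $s_j\ne t_j$. For link rates $x\ge0$, let $\lambda_j(x)$ be the maximum $s_j$–$t_j$ flow value under capacities $x$.

In a multicast, all sessions have the same source, and the achievable rate is $\lambda(x)=\min_j\lambda_j(x)$. After the virtual flows are eliminated, the joint congestion control and routing problem of [4] reads

$$
\text{maximize } U(r)-\sum_e D_e(x_e)\quad\text{subject to } 0\le x\le c,\quad 0\le r\le\min\{R,\lambda(x)\}. \tag{1}
$$

We take $U$ concave on $[0,R]$ and $D_e$ convex on $[0,c_e]$. These functions are finite, nondecreasing, and zero at zero.

Arithmetic operations and function evaluations have unit cost. The constants $\varepsilon,\delta>0$ are fixed and small, and $n$ is large. The notation $\tilde O$ hides polylogarithmic factors. Errors written $O(\varepsilon)$ have absolute constants, which are removed at the end by rescaling $\varepsilon$. All randomized statements hold with high probability.

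Square matrices of order $b$ can be multiplied in $O(b^\omega)$ time with $\omega=2.372$ [17]. Put

$$
\beta=\frac{3-\omega}{2}=0.314,\qquad \mathcal T=\frac{k\,n^{2+\delta}}{\min\{k,n^{1/3}\}^{\beta}}. \tag{2}
$$

For $\delta=0.004$, we have $\mathcal T=O(n^{2.9})$ when $k\le n$, and $\mathcal T=O(n^{3.9})$ when $k\le n^2$.

We use three known results.

**Fact 1 (expander hierarchy [11]):** For integer capacities $1\le u_e\le n^2$, one can compute in $n^{2+o(1)}$ time a partition $E=X_0\cup\dots\cup X_h$, with $h=O(\log n)$ and $X_0$ acyclic, having the following properties. Let $G_i=(N,X_0\cup\dots\cup X_i)$. For $i\ge1$, every link of $X_i$ lies within a strong component of $G_i$. For each such component $K$ and each $S\subset K$, the links of $G_i$ from $S$ to $K\setminus S$ have capacity at least
$$\phi\min\{\mathrm{vol}_i(S),\mathrm{vol}_i(K\setminus S)\}.$$
Here $\phi=n^{-o(1)}$, and $\mathrm{vol}_i(v)$ is the total capacity of the links of $X_i$ incident to $v$.

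**Fact 2 ([5], [18]):** Minimizing a sum of piecewise linear convex functions of differences $\pi_u-\pi_v$, subject to bounds on differences, is dual to a minimum-cost flow problem. With $M$ pieces and polynomially bounded integer data, an integer minimizer can be found in $M^{1+o(1)}$ time.

**Fact 3 ([19], [20]):** Let $L$ be a graph Laplacian on $n$ nodes with edge weights $g_e$ between $n^{-O(1)}$ and $n^{O(1)}$. Suppose a procedure, given vectors $z_v\in\mathbb R^{O(\log n)}$, returns $\sum_{e=(u,v)}g_e\|z_u-z_v\|^2$ and $\tilde O(n)$ independent edges drawn in proportion to the summands. Then $O(\log n)$ calls and $\tilde O(n)$ further time give a Laplacian $\tilde L$ with $\tilde O(n)$ edges and $L\preceq\tilde L\preceq4L$.

Fact 3 is resistance sampling [19] applied to the chain $L+\alpha I$ with $\alpha$ repeatedly halved, as in [20]. The sparsifier at one value of $\alpha$ supplies, by random projection and linear solves, the vectors $z_v$ that approximate the resistances at the next.

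## III. NODE-BASED VARIABLES AND A COMMON ORDERING

In this section and the next we work with *normalized* capacities $C_e\in[\varepsilon^2/n^2,2]$ and link rates $\varepsilon C\le x\le C$. Write $\mu_j(x)=\min\{\lambda_j(x),2\}$.

Given an ordering $\sigma:N\to\{1,\dots,n\}$, the *length* of $e=(u,v)$ is $\ell_e=|\sigma(u)-\sigma(v)|$. Its *width* $w_e$ is the least power of two that is at least $\max\{\ell_e,C_e^{-1/2}\}$. At most $2n$ links have any given length, so

$$
\sum_e 1/w_e\le\sum_e1/\ell_e=O(n\log n). \tag{3}
$$

Each session keeps only a vector of node potentials $\pi$. For a height $H>0$, define

$$
d_e=\pi_u-\pi_v,\qquad y_e=\frac{(d_e-w_e)_+}{H},\qquad y_0=\Big(1-\frac{\pi_{s_j}-\pi_{t_j}}{H}\Big)_+ .
$$

With $q=3\ln n/\varepsilon$ and $p=1+1/q$, let

$$
\Phi_j(x,\pi)=2y_0^p+\sum_e x_ey_e^p,\qquad \Lambda_j(x)=\min_\pi\Phi_j(x,\pi). \tag{4}
$$

This is a fractional cut problem in which a potential drop of $w_e$ across link $e$ is free. The exponent $p$ plays a role dual to the norm approximation of the maximum in [3], [4]. For every $y\ge0$,

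$$
y^p\ge(1-\varepsilon)y-n^{-3}, \tag{5}
$$

because $y^{1/q}\ge e^{-\varepsilon}$ when $y\ge n^{-3}$.

**Theorem 1:** Given normalized capacities $C$, one can compute in $n^{2+o(1)}$ time an ordering $\sigma$ and a height $H=n^{1+o(1)}$ such that, for every session and every $\varepsilon C\le x\le C$,

$$
(1-2\varepsilon)\mu_j(x)-2\varepsilon^2\le\Lambda_j(x)\le\mu_j(x). \tag{6}
$$

The proof rests on the following rerouting lemma.

**Lemma 1:** An ordering with the following property can be computed in $n^{2+o(1)}$ time. For every flow $f\le C$ of value $\mu$ between any two nodes, there is a flow $f'\le f+\varepsilon^2C$ of the same value between them with $\sum_ef'_e\ell_e\le\mu\, n^{1+o(1)}$.

*Proof:* Round $C$ up to multiples of $\varepsilon^2/n^2$, obtaining $C\le u\le2C$. Apply Fact 1 in these units, temporarily adding $O(n)$ isolated nodes to meet its capacity bound.

Order the strong components of $G_h$ topologically. Inside each component of $G_i$, order the components of $G_{i-1}$ topologically, and continue down to $G_0$. Every component then occupies an interval, and every link of $X_0$ points forward.

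Put $\eta=\varepsilon^2/(2h)$ and $a=\lceil4/(\phi\eta)\rceil$. For $i=h,\dots,1$, we process each strong component $K$ of $G_i$. Each level adds at most $\eta u$ to the flow, so the flow stays below $2u$.

Decompose the current flow into simple paths, discarding cycles. Split each path that has at least $2a$ links of $X_i$ inside $K$ into $a$ equal copies. From copy $l$, delete the portion from the tail of the $l$th such link to the head of the $l$th last. The remaining flow on these links totals at most $2a\mu$.

The deletions create net supplies $b(v)$ on $K$. They sum to zero, their positive part is at most $\mu$, and
$$|b(v)|\le(2/a)\,\mathrm{vol}_i(v)\le(\phi\eta/2)\,\mathrm{vol}_i(v).$$
By Fact 1, $b(S)$ is at most half the capacity leaving $S$ in $G_i[K]$ under capacities $\eta u$. Hence $b$ can be routed there. Choose a routing $g$ of minimum cost, where links of $X_i$ cost one and the others cost zero.

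Let $\theta$ be integer optimal dual potentials. A link $(v,v')$ is saturated if $\theta_{v'}-\theta_v$ exceeds its cost, and empty if this difference is below its cost. For $S_l=\{v:\theta_v\le l\}$, no flow enters $S_l$, so the flow leaving it is $b(S_l)$. Unsaturated links therefore hold at least half the capacity leaving $S_l$. All of them are links of $X_i$ from level $l$ to level $l+1$. Thus level $l+1$ has volume at least
$$(\phi/2)\min\{\mathrm{vol}_i(S_l),\mathrm{vol}_i(K\setminus S_l)\}.$$

Once positive, the volume of $S_l$ grows geometrically until it reaches half the total. After that, the complementary volume shrinks geometrically. Nodes of positive volume therefore span $O(\phi^{-1}\log n)$ levels. The cost of $g$ is at most $-\sum_vb(v)\theta_v=O(\mu\phi^{-1}\log n)$.

Adding $g$ restores a flow of value $\mu$ whose total on the links of $X_i$ inside $K$ is $\mu n^{o(1)}$. Later steps never increase the flow on these links, and their lengths are below $|K|$. Summing over $K$ and $i$, backward links contribute $\mu n^{1+o(1)}$ to $\sum_ef'_e\ell_e$. By flow conservation, the forward contribution exceeds the backward one by at most $\mu n$. $\square$

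*Proof of Theorem 1:* A constant potential gives $\Lambda_j\le2$. The potential equal to $H$ on the source side of a minimum cut and zero elsewhere gives $\Lambda_j\le\lambda_j$.

For the lower bound, apply Lemma 1 to a flow $f\le x$ of value $\mu=\mu_j(x)$. Then $f'\le(1+\varepsilon)x\le2C$. If $\ell_e\ge C_e^{-1/2}$, then $f'_ew_e\le2f'_e\ell_e$. Otherwise $f'_ew_e\le4\sqrt{C_e}\le4/\ell_e$. By (3), $\sum_ef'_ew_e\le n^{1+o(1)}$.

Choose $H$ to be at least $\varepsilon^{-2}$ times this bound, and also at least $n\log n$ and every $w_e$. Since $\sum_ef'_ed_e=\mu(\pi_{s_j}-\pi_{t_j})$, every $\pi$ satisfies

$$
(1+\varepsilon)\Big(2y_0+\sum_ex_ey_e\Big)\ge\mu y_0+\sum_ef'_ey_e\ge\mu-\frac1H\sum_ef'_ew_e\ge\mu-\varepsilon^2 .
$$

Now apply (5), using $\sum_ex_e\le2n^2$. $\square$

## IV. BATCHED NODE-BASED ALGORITHMS

We now minimize (4) for all sessions together, with additive error $O(\gamma)$. Here $\gamma\le\varepsilon$ is any parameter with $1/\gamma$ at most polylogarithmic in $n$.

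### A. Smoothed Link Functions

Define the convex function

$$
S_{M,a}(z)=z_++\frac{a}{2M}\Big(1+\frac{|z|}{a}\Big)^{-M}.
$$

Its slope lies in $(0,1)$, so $z_+\le S_{M,a}(z)\le(z+a)_++a2^{-M}$. Its second derivative is $\frac{M+1}{2a}(1+|z|/a)^{-M-2}$. Direct differentiation shows that each of $S,S',S''$ has logarithmic derivative of magnitude $O(M)/(a+|z|)$.

With $M=\lceil4\log_2n\rceil$ and $z=d-w_e$, put

$$
\bar\psi_e(d)=x_eH\Big(\frac{S_{M,\gamma w_e}(z)}{H}\Big)^p+\gamma\varepsilon\,\frac{S_{1,w_e}(z)}{w_e^2}. \tag{7}
$$

Write $t_e(d)=w_e+|d-w_e|$. The last term of (7) has second derivative $\gamma\varepsilon/t_e(d)^3$. Also, $\bar\psi_e''$ is a positive combination of products of bounded powers of $S,S',S''$. Its logarithmic derivative therefore has magnitude $O(M/\gamma)/t_e(d)$.

Consequently, $[-2H,2H]$ can be cut into polylogarithmically many intervals, depending only on $w_e$, on each of which some constant lies between $\bar\psi_e''$ and $(1+\gamma)\bar\psi_e''$. Let $\psi_e$ have these constants as its second derivative, with the same value and slope as $\bar\psi_e$ at $-2H$. Then $\psi_e$ is piecewise quadratic and $\bar\psi_e\le\psi_e\le(1+\gamma)\bar\psi_e$. For some $\kappa=1/\mathrm{polylog}(n)$,

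$$
\psi_e''(d)\ge\frac{\kappa}{t_e(d)^3},\qquad \frac14\le\frac{\psi_e''(d')}{\psi_e''(d)}\le4\quad\text{whenever } |d'-d|\le\kappa\, t_e(d). \tag{8}
$$

For $P\subseteq E$, write $\psi_P(\pi)=\sum_{e\in P}\psi_e(d_e)$. On $[-H,H]^N$, define $\Psi_j=2Hy_0^p+\psi_E$.

**Lemma 2:** We have $\Psi_j\ge H\Phi_j$, $\ \Psi_j(0)=O(H)$, and $\min\Psi_j\le H(\Lambda_j+O(\gamma))$.

*Proof:* The first claim follows from $S(z)\ge z_+$. The second follows from (3) and the upper bound on $S$.

For the third, choose a minimizer $\pi^*$ of $\Phi_j$. By translating and clipping, we may assume $\pi^*\in[0,H]^N$. Let $y^*$ be its cut variables, and evaluate $\Psi_j$ at $(1-\gamma)\pi^*$. There $y_0\le y_0^*+\gamma$ and $(z+\gamma w_e)_+\le Hy_e^*$. Hence $2Hy_0^p$ and the first terms of (7) sum to at most $H(\Lambda_j+O(\gamma))$.

Since $w_e^{-2}\le C_e\le x_e/\varepsilon$, the last terms of (7) sum to at most
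$$\gamma H\sum_ex_ey_e^*+\gamma\sum_e1/w_e.$$
This is $O(\gamma H)$ by (3), (5), and $\Lambda_j\le2$. Replacing $\bar\psi_e$ by $\psi_e$ adds another $O(\gamma H)$. $\square$

### B. Joint Evaluation of Marginal Costs

The functions $\psi_e$ do not depend on the session. The next lemma exploits this, following [12].

**Lemma 3:** Let $\pi^1,\dots,\pi^k\in[-H,H]^N$.

(a) Suppose every link of $P$ has length at most $\ell\le n$. Let $L^j$ be the Laplacian on $P$ with weights $\psi_e''(d_e(\pi^j))$. The values and gradients of $\psi_P$ at all $\pi^j$, and sparsifiers of all $L^j$ as in Fact 3, can be computed in total time $\tilde O(kn\ell/\min\{k,\ell\}^\beta)$.

(b) Given numbers $h_j$ and $\tau$, the sums $\sum_jh_j\mathbf 1[\pi_u^j-\pi_v^j\ge\tau]$ for all pairs $(u,v)$ can be computed in time $\tilde O(kn^2/\min\{k,n\}^\beta)$.

*Proof:* (a) Treat each width and each interval $I$ of the piecewise quadratic functions separately. Values and gradients reduce to polylogarithmically many computations, for all $j$ and $u$, of

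$$
\sum_vA_{uv}\,\mathbf 1[\pi_u^j-\pi_v^j\in I]\,h_v^j . \tag{9}
$$

Here $A$ does not depend on $j$ and has bandwidth $\ell$ in the ordering $\sigma$. Incoming links are handled by transposing $A$ and negating $I$.

Cut the ordering into blocks of $\ell$ nodes. Only $O(n/\ell)$ pairs of blocks matter. Fix one pair, and put $b=\min\{k,\ell\}$ and $B=\lceil b^\beta\rceil$. For each $j$, sort the column block by $\pi^j$ and split it into $B$ consecutive groups of size $O(\ell/B)$.

Form an $\ell\times kB$ matrix with one column for each session and group, equal to $h^j$ on that group and zero elsewhere. Multiplying the block of $A$ by this matrix in $b\times b$ tiles costs $O(k\ell^2Bb^{\omega-3})=O(k\ell^2/B)$.

For fixed $(j,u)$, the condition in (9) selects an interval of the sorted list. Whole groups are read from the product, and at most two partial groups are scanned. Since $B=O(\ell/B)$, this also costs $\tilde O(k\ell^2/B)$ in total.

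To implement the procedure of Fact 3, expand $\|z_u-z_v\|^2$ into $O(\log n)$ products of a function of $u$ and a function of $v$. The same computation gives the sampling weight of every scanned link, and the total weight of the links from $u$ to every selected whole group. Sample one of these parts and, if it is a group, scan it. Each of the $\tilde O(n)$ samples per session costs $\tilde O(\ell/B)$.

(b) Use one block of size $n$. The contribution of whole groups is the product of two matrices. The first is $n\times kB$ and has entry $h_j$ when the entire group satisfies the condition for $u$. The second is the $kB\times n$ group membership matrix. Partial groups are scanned as before. $\square$

### C. Subproblems

Add a ground node $o$, and allow $O(1)$ further auxiliary nodes. A *difference function* is a sum of convex terms, each depending on the difference of two coordinates. A term may equal $+\infty$ outside a closed interval. Such a function is invariant under translation, and we normalize points by $\pi_o=0$.

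An *$(E',\Gamma,\Delta)$-instance* consists of a function $F=Q+\psi_{E'}$ and a starting point $\pi^0$ such that:

- $Q$ is an explicitly listed difference function with $\tilde O(n)$ terms, including the bounds $|\pi_v|\le H$ for $v\in N$;
- $F(\pi^0)\le\min F+\Gamma$;
- every point in the domain of $F$ has $\|\pi-\pi^0\|_\infty\le\Delta$.

Solving it to accuracy $\xi$ means finding a point of value at most $\min F+\xi$.

The parameters $\Gamma,\Delta,\xi$, their reciprocals, and the Lipschitz constants of the terms on the domain are always $n^{O(1)}$. Each reduction below preserves this property with a larger exponent, and the recursion has constant depth. All starting points and constraint endpoints can be kept on one sufficiently fine grid, of spacing $\nu=n^{-O(1)}$.

**Lemma 4:** An instance with $E'=\emptyset$ can be solved in $n^{1+o(1)}$ time.

*Proof:* At the current point, interpolate each term linearly between the offsets $0,\pm\nu,\pm2\nu,\pm4\nu,\dots$ and the endpoints of its range. The interpolant $\hat g$ of a term $g$ is convex and at least $g$. For any grid offset $z$ in the range, some interpolation point lies between $z/2$ and $z$. Convexity then gives $\hat g(z/2)\le(g(0)+g(z))/2$.

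Minimizing the interpolated function by Fact 2 therefore halves the gap to the best grid point. Rounding a real minimizer down to the grid preserves all difference constraints. That rounding, and rounding the slopes for Fact 2, cause negligible error when $\nu$ is small enough. Thus $O(\log n)$ repetitions suffice. $\square$

### D. Link Elimination Algorithm (LE)

Call $P\subseteq E'$ *admissible* for an $(E',\Gamma,\Delta)$-instance if

$$
w_e>2\Delta/\kappa\ \text{ for all }e\in P,\qquad\text{or}\qquad \Gamma\Delta<\kappa^4/128. \tag{10}
$$

Let $L$ be the Laplacian on $P$ with weights $\psi_e''(d_e(\pi^0))$, and let $\tilde L$ be its sparsifier. Write $\|z\|_L^2=z^\top Lz$. From $\pi^i$, algorithm LE obtains $\pi^{i+1}$ by minimizing

$$
F_i(\pi)=Q(\pi)+\psi_{E'\setminus P}(\pi)+\psi_P(\pi^i)+\langle\nabla\psi_P(\pi^i),\pi-\pi^i\rangle+2\|\pi-\pi^i\|_{\tilde L}^2
$$

to accuracy $\xi'=\min\{\xi,\Gamma\}/512$.

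**Lemma 5:** If $P$ is admissible, each $(F_i,\pi^i)$ is an $(E'\setminus P,\Gamma,2\Delta)$-instance, and LE reaches accuracy $\xi$ in $O(\log n)$ iterations.

*Proof:* Let $F^*=\min F$ and $t_e=t_e(d_e(\pi^0))$. Call a point of the domain *safe* if $|d_e(\pi)-d_e(\pi^0)|\le\kappa t_e$ for all $e\in P$. Call it *critical* if it is safe and equality holds for some $e$.

We claim that every critical point has $F>F^*+2\Gamma$. Equality for $e$ requires $\kappa t_e\le2\Delta$, which the first alternative in (10) excludes. Under the second alternative, suppose a critical point $\pi$ had $F(\pi)\le F^*+2\Gamma$. By (8), $\psi_e''\ge\kappa/(4t_e^3)$ along the segment from $\pi^0$ to $\pi$. The midpoint would have value at most

$$
F^*+2\Gamma-\frac{\kappa}{4t_e^3}\cdot\frac{(\kappa t_e)^2}{8}\le F^*+2\Gamma-\frac{\kappa^4}{64\Delta}<F^* .
$$

This proves the claim. A segment from a safe point to an unsafe one contains a critical point, so by convexity a minimizer $\pi^*$ is safe.

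Assume inductively that $\pi^i$ is safe and has gap $g_i=F(\pi^i)-F^*\le\Gamma$. On the safe set, (8) gives $L/4\preceq\nabla^2\psi_P\preceq4L$. Hence, on that set,

$$
F\le F_i\le F+8\|\pi-\pi^i\|_L^2,\qquad \|\pi^*-\pi^i\|_L^2\le8g_i .
$$

Every point with $F_i\le F^*+2\Gamma$ is safe. Otherwise the segment joining it to $\pi^i$ would contain a critical point with $F\le F_i\le F^*+2\Gamma$. In particular, $\pi^{i+1}$ and the minimizer of $F_i$ are safe. Thus $\min F_i\ge F^*$, and the gap of $F_i$ at $\pi^i$ is at most $\Gamma$. The domain is unchanged, and the linear and quadratic parts add $\tilde O(n)$ convex difference terms. So $(F_i,\pi^i)$ is an instance of the stated kind.

Finally, evaluate $F_i$ at $\pi^i+(\pi^*-\pi^i)/128$. The displayed bounds give $g_{i+1}\le(255/256)g_i+\xi'$. This closes the induction and proves the iteration bound. $\square$

### E. Step Subdivision Algorithm (SD)

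The second reduction shrinks $\Delta$ and $\Gamma$, so that more links become admissible.

Introduce two auxiliary coordinates $a,b$. Let $V$ be $F$ together with the constraints $b\le\pi_v-\pi_v^0\le a$ for every old coordinate $v$, including $o$. Write $\rho=a-b$ and $X=(\pi,a,b)$. For $2\le T\le n$, define

$$
W_i(X)=V(X)+\Gamma(\rho/\theta_i-1)^2,\qquad \theta_i=\theta_0(1+1/T)^i .
$$

Algorithm SD starts at $X^0=(\pi^0,\theta_0,0)$, with $\theta_0=n^{-O(1)}$ small. It obtains $X^{i+1}$ by minimizing $W_{i+1}$, to accuracy $\xi'$, over the box $\|X-X^i\|_\infty\le50\Delta/T$. It stops at the first index $J$ with $\theta_J\ge2\Delta$.

**Lemma 6:** For suitable inverse polynomials $\theta_0$ and $\xi'$, SD reaches accuracy $\xi$ in $J=O(T\log n)$ steps. Each step is an $(E',74\Gamma/T^2,50\Delta/T)$-instance.

*Proof:* We may assume $\xi\le\Gamma/T^2$. Choose $\xi'$ so that $(J+1)\xi'\le\xi$. We show by induction that $W_i(X^i)\le\min W_i+(i+1)\xi'$.

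For all $i$, we have $\min W_i\le F(\pi^0)$ and $V\ge F(\pi^0)-\Gamma$. So a minimizer of $W_i$ has $\rho\le2\theta_i$, and a point with error at most $\Gamma$ has $\rho\le3\theta_i$. Since $\|\pi-\pi^0\|_\infty\le\rho$ and $F$ is Lipschitz, the base case holds when $\theta_0$ is small enough.

For the inductive step, let $X=X^i$ and let $X'$ minimize $W_{i+1}$. Their values $\rho,\rho'$ lie in $[0,3\theta_i]$. Put $\chi=|\rho'-\rho|/\theta_i$. The midpoint of $X$ and $X'$ has $W_i$-value at least $W_i(X)-\xi$. Convexity of $V$ and the quadratic penalty therefore give

$$
W_i(X)-W_i(X')\le2\xi-\Gamma\chi^2/2 .
$$

On $[0,3\theta_i]$, the difference of the two penalties has slope of magnitude at most $12\Gamma/(T\theta_i)$. Hence

$$
0\le W_{i+1}(X)-W_{i+1}(X')\le\Gamma\Big(\frac2{T^2}+\frac{12\chi}{T}-\frac{\chi^2}{2}\Big).
$$

It follows that the gap is at most $74\Gamma/T^2$ and that $\chi\le25/T$. In particular, $|\rho'-\rho|\le50\Delta/T$.

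It remains to find an almost optimal point inside the box. Translate $X'$ so that $Z=X'-X$ satisfies $Z_a=-Z_b$. Clip every coordinate of $Z$ to $[-|Z_a|,|Z_a|]$, obtaining $\bar Z$. The coordinates $a,b$ are unchanged. Each difference $\bar Z_u-\bar Z_v$ lies between $0$ and $Z_u-Z_v$, so convexity of each term gives

$$
V(X+\bar Z)+V(X'-\bar Z)\le V(X)+V(X').
$$

The point $X+\bar Z$ has $a-b=\rho'$, and $X'-\bar Z$ has $a-b=\rho$. Adding the penalties yields

$$
W_{i+1}(X+\bar Z)-\min W_{i+1}\le W_i(X)-W_i(X'-\bar Z)\le(i+1)\xi' .
$$

After normalization at $o$, the point $X+\bar Z$ lies within $2|Z_a|=|\rho'-\rho|$ of $X$. It is therefore in the box, which completes the induction.

When $\theta_J\ge2\Delta$, any point in the domain of $F$ can be given zero penalty. Thus $\min W_J=\min F$, and the $\pi$-part of $X^J$ has accuracy $\xi$. $\square$

### F. Convergence and Running Time

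**Lemma 7:** Given the ordering of Theorem 1 and $\varepsilon C\le x\le C$, one can compute in $O(\mathcal T)$ time potentials $\pi^j$ and numbers $\hat\Lambda_j$ with

$$
\Lambda_j(x)\le\Phi_j(x,\pi^j)\le\hat\Lambda_j\le\Lambda_j(x)+O(\gamma)\qquad\text{for all }j .
$$

*Proof:* By Lemma 2, it suffices to minimize each $\Psi_j$ to accuracy $\gamma H$ and return $\hat\Lambda_j=\Psi_j(\pi^j)/H$. Starting at zero, this is an $(E,\Gamma_0,\Delta_0)$-instance with $\Gamma_0=O(H)$ and $\Delta_0=H$. Put $T=n^{\delta/2}$ and

$$
\Gamma_{i+1}=74\Gamma_i/T^2,\qquad \Delta_{i+1}=100\Delta_i/T .
$$

Let $I$ be the first index with $\Gamma_I\Delta_I<\kappa^4/128$. The product falls by a factor $T^3/7400$ per level, so

$$
I=O(1),\qquad T^{I-1}\le n^{2/3+o(1)}. \tag{11}
$$

At level $i<I$, run LE on all remaining links with $w_e>2\Delta_i/\kappa$. Solve its subproblems by SD, whose steps are the instances of level $i+1$. At level $I$, run LE on all remaining links and solve its subproblems by Lemma 4. Lemmas 5 and 6 prove correctness.

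The link sets are the same for all sessions, and we use common iteration counts. We can therefore run the sessions in lockstep and obtain all gradients and sparsifiers from Lemma 3(a).

There are $\tilde O(T^i)$ joint evaluations at level $i$. The links present have length at most $\ell_i$, where $\ell_0=n$ and $\ell_i=\min\{n,2\Delta_{i-1}/\kappa\}$ for $i\ge1$. By (11),

$$
T^i\ell_i\le Tn^{1+o(1)},\qquad \ell_i\ge n^{1/3-o(1)} .
$$

The evaluations at each level thus take time $Tkn^{2+o(1)}/\min\{k,n^{1/3}\}^\beta$. The calls to Lemma 4 take total time $kT^In^{1+o(1)}\le Tkn^{5/3+o(1)}$. Both bounds are $O(\mathcal T)$. $\square$

We can now prove the main result.

**Theorem 2:** Fix $\varepsilon,\delta>0$. In a directed graph with polynomially bounded integer capacities, the maximum-flow values of any $k$ given pairs can be approximated within a factor $1+\varepsilon$, with high probability, in time

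$$
O\!\left(\frac{k\,n^{2+\delta}}{\min\{k,n^{1/3}\}^{0.314}}\right).
$$

In particular, the values from one source to all nodes, and the coded multicast capacity of any receiver set, can be approximated in $O(n^{2.9})$ time. The values for all pairs can be approximated in $O(n^{3.9})$ time.

*Proof:* For $i=0,\dots,\lceil\log_2(4n\max_ec_e)\rceil$, set $C_e=\min\{c_e/2^i,2\}$ and delete links with $C_e<\varepsilon^2/n^2$. Deletion lowers any flow value by at most $\varepsilon^2$. Theorem 1 and Lemma 7, with $x=C$ and $\gamma=\varepsilon$, estimate every $\min\{\lambda_j(c)/2^i,2\}$ with additive error $O(\varepsilon)$.

For session $j$, take the largest $i$ whose estimate is at least $1/2$, and return $2^i$ times that estimate. At this scale, $1/2-O(\varepsilon)\le\lambda_j(c)/2^i\le1+O(\varepsilon)$, so the relative error is $O(\varepsilon)$. If no scale qualifies, integrality gives $\lambda_j(c)=0$. Rescaling $\varepsilon$ and $\delta$ completes the proof. $\square$

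## V. JOINT CONGESTION CONTROL AND SUBGRAPH SELECTION

The potentials from Lemma 7 also give the marginal value of each link to the whole multicast. We use these values in a conditional gradient method [21].

**Theorem 3:** Fix $\varepsilon,\delta>0$, and let OPT be the optimum of (1) under the assumptions of Section II. In time $O(\mathcal T)$, hence in time $O(n^{2.9})$ for small $\delta$, one can find with high probability a feasible $(r,x)$ with

$$
U(r)-\sum_eD_e(x_e)\ \ge\ \mathrm{OPT}-\varepsilon\,U(\min\{R,\lambda(c)\})-\sum_eD_e(\varepsilon c_e).
$$

*Proof:* Assume $R,\lambda(c)>0$. Use Theorem 2 to find $\hat\lambda\in[\lambda(c),2\lambda(c)]$, and choose units in which $\min\{R,\hat\lambda\}=1$. Put $\bar U(t)=U(\min\{t,1\})$. By concavity, $U(1)\le2U(\min\{R,\lambda(c)\})$.

*A concave surrogate.* Set $C_e=\min\{c_e,2\}$ and delete links with $C_e<\varepsilon^2/n^2$. Interpolate $D_e$ linearly at the points $\varepsilon C_e(1+\varepsilon)^i\le C_e$, $i\ge0$. Let $\mathcal K$ be the box spanned by these points, and let $D(x)$ be the total interpolated cost. It is at least the true cost.

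On $\mathcal K$, we have $\mu(x):=\min_j\mu_j(x)\ge\varepsilon/4$. Define

$$
\Lambda(x)=\Big(\sum_j\Lambda_j(x)^{-q}\Big)^{-1/q}=\min_{\alpha\ge0,\ \sum_j\alpha_j=1}\ \sum_j\alpha_j^p\Lambda_j(x).
$$

By (6) and $k\le n$, we have $(1-O(\varepsilon))\mu\le\Lambda\le\mu$.

Let $\mathcal N(x)=\bar U(\Lambda(x))-D(x)$, with maximum $\mathcal N^*$ on $\mathcal K$. An optimum $(r^*,x^*)$ of (1) may be taken to satisfy $x_e^*\le r^*\le1$. Round $\max\{x^*,\varepsilon C\}$ down to interpolation points. The result has
$$\mu\ge\frac{\max\{r^*-\varepsilon^2,\varepsilon/4\}}{1+\varepsilon}\ge(1-O(\varepsilon))r^*.$$
Therefore

$$
\mathcal N^*\ge\mathrm{OPT}-O(\varepsilon)U(1)-\sum_eD_e(\varepsilon c_e). \tag{12}
$$

*A local affine model.* Treat the term $2y_0^p$ as an extra link with fixed rate $x_0=2$. Absorbing $\alpha_j$ into the potentials gives

$$
\Lambda(x)=\min_{v\in\mathcal Y}\langle x,Y(v)\rangle,\qquad Y_e(v)=\sum_j(v_e^j)^p .
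$$

Here $\mathcal Y$ is the convex set of $v\ge0$ for which some weights $\alpha$ and potentials $\pi^j$ satisfy
$$Hv_e^j\ge d_e(\pi^j)-\alpha_jw_e,\qquad Hv_0^j\ge\alpha_jH-(\pi^j_{s_j}-\pi^j_{t_j}).$$

At the current $x$, apply Lemma 7 and take $\alpha_j\propto\hat\Lambda_j^{-q}$. This defines $v\in\mathcal Y$ such that $Y=Y(v)$ satisfies $\langle x,Y\rangle\le(1+O(\gamma/\varepsilon))\Lambda(x)$.

For $a,b,\eta\ge0$, we have

$$
\eta|a^p-b^p|\le a^p+b^p-2\Big(\frac{a+b}{2}\Big)^p+2q\eta^2(a^p+b^p). \tag{13}
$$

To see this, let $\bar a=\max\{a,b\}>0$. The left side is at most $p\eta\bar a^{p-1}|a-b|$. The first three terms on the right total at least $\frac{p}{4q}\bar a^{p-2}(a-b)^2$. The arithmetic–geometric mean inequality now gives (13).

Let $x'\in\mathcal K$ satisfy $|x'-x|\le\eta x$ with $\eta\le1/2$. Let $v'$ be optimal for $x'$, and put $Y'=Y(v')$. Apply (13) to each pair of coordinates of $v,v'$, and sum with weights $x_e$. Since $(v+v')/2\in\mathcal Y$,

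$$
\langle x',Y-Y'\rangle\le2\big(\langle x,Y\rangle-\Lambda(x)\big)+2q\eta^2\langle x,Y+Y'\rangle=O(\gamma/\varepsilon+q\eta^2)\,\Lambda(x).
$$

To compute an approximation to $Y$, replace $y^p$ by a staircase between $y^p$ and $(1+\gamma)y^p+n^{-3}$. Apply Lemma 3(b) to each width and each of the polylogarithmically many steps. We obtain an explicit affine function $A$ with

$$
\Lambda\le A\ \text{ on }\mathcal K,\qquad \Lambda(x')\ge(1-\zeta)A(x'),\qquad \zeta=O(\gamma/\varepsilon+q\eta^2). \tag{14}
$$

*The iteration.* Find $z\in\mathcal K$ that maximizes the concave function $\bar U(A(z))-D(z)$ within $\varepsilon U(1)$. It suffices to try the targets $t=(1+\varepsilon)^{-i}\in[\varepsilon/16,1]$ and, for each, minimize $D(z)$ subject to $A(z)\ge t$. This is a fractional knapsack problem, solved by sorting the linear pieces.

Set $x'=(1-\tau)x+\tau z$, with $\tau=\varepsilon^3/q$ and $\gamma=\varepsilon^2\tau$. Then (14) applies with $\eta=\tau/\varepsilon$ and $\zeta=O(\varepsilon\tau)$. Concavity gives

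$$
\mathcal N^*-\mathcal N(x')\le(1-\tau)\big(\mathcal N^*-\mathcal N(x)\big)+O(\varepsilon\tau)U(1).
$$

At the starting point $x=\varepsilon C$, the gap is at most $U(1)$. After $\lceil\tau^{-1}\ln(1/\varepsilon)\rceil=O(\log n)$ iterations, it is $O(\varepsilon)U(1)$.

Compute $A$ at the final $x$, and return $x$ with $r=\min\{1,(1-\zeta)A(x)\}$. Deleted links get rate zero. By (14), $r\le\Lambda(x)\le\lambda(x)$, and $U(r)\ge\bar U(\Lambda(x))-\zeta U(1)$. Combining this with (12) and rescaling $\varepsilon$ and $\delta$ proves the theorem. $\square$

## VI. CONCLUSION

The virtual sessions of a coded multicast run on the same network, and this can be used to save a polynomial amount of computation. For fixed accuracy and polynomially bounded integer capacities, the multicast capacity of any directed network can be approximated in $O(n^{2.9})$ time. The same time suffices for rate control and subgraph selection with the additive error of Theorem 3.

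We have not obtained exact values in subcubic time, or any improvement for sparse networks. The term $\sum_eD_e(\varepsilon c_e)$ vanishes when lightly loaded links are free, but it can dominate the optimum for linear costs. Removing it remains open.
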